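# A Cryptographic Barrier for Sparse Plus Dense Panel Quantile Regression with Many Active Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent panel quantile regression, the conditional quantiles are a sparse combination of covariates plus a low-rank matrix. The guarantees for the usual convex estimator either require the two parts to be separately identifiable or deteriorate with their size. We show that, under cryptographic assumptions, no polynomial-time method can dispense with such restrictions.

Consider an $n\times n$ panel with bounded quantiles, i.i.d. Gaussian or Student errors, $r$ factors, and one indicator covariate per cell, of which a fraction $\varepsilon$ is active. The minimax risk is $O((\varepsilon+r/n)\log n)$. Suppose that continuous learning with errors is exponentially hard. Then for every polynomial-time estimator and all $\alpha,\delta>0$ there is a $c>0$ such that, at $r=n^\alpha$ and $\varepsilon=n^{-c}$, the estimator improves by at most $\delta$ on the minimax risk for *a single observation*. For Student errors, a version with $r=n^{o(1)}$ and more slowly vanishing $\varepsilon$ follows from subexponential hardness of learning parity with noise.

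For Gaussian errors, under the first assumption, we also show that one factor and an exactly orthogonal design can make linear shrinkage essentially unimprovable in polynomial time. All our lower bounds use far more than $n$ active covariates.

## 1. Introduction

A panel of asset returns is modeled jointly so that each cell can borrow strength from the others. One way to do so is through a few relevant characteristics, and another is through a few latent factors. Belloni, Chen, Madrid Padilla and Wang [3] combine them in the model

$$
F^{-1}_{Y_{it}\mid X}(\tau)=q_{it}=X_{it}'\theta+\Pi_{it},\qquad i\in[n],\ t\in[T], \tag{1}
$$

where $\theta\in\mathbb R^p$ has $s$ nonzero entries (the *sparse* part) and $\Pi$ has rank $r$ (the *dense* part). They estimate it by quantile regression with $\ell_1$ and nuclear norm penalties.

Their two main results involve a trade-off. The first bounds the error in $q$ with no eigenvalue condition, but grows with $\|\theta\|_1$ and $\|\Pi\|_*$. The second depends on $s$ and $r$ instead, but needs an identifiability condition that prevents the two parts from cancelling. For estimating bounded quantiles, neither restriction is statistically necessary: exhaustive search attains a rate given by the number of parameters. This raises three questions.

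(i) Can that rate be attained in polynomial time? (ii) If not, how much of the benefit of pooling can be retained? (iii) Is the difficulty confined to many factors or to collinear covariates?

We answer them for $n=T$, under cryptographic assumptions, when $s$ is a vanishing fraction of $nT$. The rate cannot be attained. In the worst case essentially none of the benefit is retained, since the best polynomial-time risk is that of a rule which treats each cell separately. With Gaussian errors the difficulty already arises with one factor and an orthogonal design, although either part alone is then easy to estimate.

The argument rests on a matrix with two descriptions. Let $q_{it}$ be a rapidly oscillating periodic function of an inner product $\langle x_i,w_t\rangle$ in logarithmic dimension. Inner products concentrate, and on their typical range the function is very close to a polynomial of small degree. Hence $q$ is low rank plus sparse. On the other hand, each noisy column of $q$ is an instance of a standard cryptographic problem. Hence no efficient procedure can tell the panel from one with independent cells.

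Three restrictions should be kept in mind. The lower bounds are conditional on the hardness assumptions. In the polynomial regime $s=n^{2-c}$, the constant $c$ depends on the running-time exponent of the estimator. Finally, we do not settle the regime $s\ll\min\{n,T\}$ emphasized in [3], and our results do not contradict the bounds stated there.

**Related Literature.** Efficient low-rank plus sparse estimation is usually analyzed under incoherence [8] or a bound on the entries of the low-rank part [1]. Such a bound also appears in robust and quantile estimation of low-rank matrices [12, 13]. Without it, the two parts can diverge while their sum stays bounded [19].

Finding a best robust low-rank approximation is NP-hard [14], even up to a logarithmic factor [10]. Those results concern algorithms that must output a low-rank matrix. Chen [9] derives hardness of exact decomposition from planted clique, but the hidden block has $o(n)$ cells and does not obstruct consistency in average loss. Our bounds allow arbitrary outputs and rule out consistency itself. We know of no earlier reduction that does this for low-rank plus sparse matrices.

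For sparse regression alone, hardness with ill-conditioned designs is shown in [15, 24] for estimators with sparse output, and in [7] for arbitrary estimators under a conjecture on sparse PCA. Our designs are perfectly conditioned, and the hardness comes from the interaction between the two parts.

The proofs borrow several ideas. Concentration followed by polynomial interpolation is the method by which Alman and Williams [2] showed that Hadamard matrices are not rigid, and Lemma S4(a) is a version of their argument. Continuous learning with errors was introduced in [6]. It was applied to periodic neurons in [18], and to halfspaces through polynomial feature maps in [11, 20]. Changing the noise law by a rejection kernel follows [5], and starting from a signed kernel follows [17]. The localization of large entries in our upper bound is related to an argument in [16].

**Outline.** Section 2 gives the setting and an overview. Section 3 describes the reduction. Section 4 states the results. The proofs are in the Supplementary Material.

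**Notation.** We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. For functions, $\|\cdot\|_1$ is the $L^1$ norm. The check loss is $\rho_\tau(y)=(\tau-1\{y\le0\})y$. The letter $C$ denotes constants that do not depend on $n$, $r$ or $\varepsilon$.

## 2. The Model and Overview of Rate Results

### 2.1 Basic Setting

Let $T=n$ and $p=n^2$, and index the covariates by $(j,k)\in[n]^2$. We observe $X$ and

$$Y=q+e,\qquad q=X\theta+\Pi,$$

where the errors have $\tau$-quantile zero. A design is *orthogonal* if $n^{-2}\sum_{i,t}X_{it}X_{it}'=I_p$.

A *product design* has $X_{it,(j,k)}=nU_{ij}V_{tk}$ for orthogonal matrices $U$ and $V$. Each covariate is then a unit attribute times a time attribute. If $U$ and $V$ are normalized Hadamard matrices, all covariates take values $\pm1$. The *cell design* is the case $U=V=I_n$, for which $q$ is a sparse matrix plus a low-rank matrix.

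Fix $A>0$, and let $r\ge1$. Consider the matrices $q=X\theta+\Pi$ for which $\operatorname{rank}\Pi\le r$ and the array $\theta$ has at most $\varepsilon n$ nonzero entries in each row and column. In particular $s\le\varepsilon n^2$. Let $\mathcal Q_\infty$ consist of those with $\|q\|_\infty\le A$, and $\mathcal Q_2$ of those with $\|q\|_F\le An$. With the loss $\ell(x)=\min\{|x|,x^2\}$ of [3], define

$$
\mathcal R_\infty(\hat q)=\sup_{q\in\mathcal Q_\infty}\mathbb E\,\frac1{n^2}\sum_{i,t}\ell(\hat q_{it}-q_{it}),\qquad
\mathcal R_2(\hat q)=\sup_{q\in\mathcal Q_2}\mathbb E\,\frac{\|\hat q-q\|_F^2}{n^2}.
$$

The benchmark that uses no panel structure is the minimax risk for one observation,

$$
R_1=\inf_{\hat\mu}\sup_{|\mu|\le A}\mathbb E\,\ell\big(\hat\mu(\mu+e_{11})-\mu\big),
$$

where randomized rules are allowed. For the error laws below it is a positive constant.

### 2.2 Estimators

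A *polynomial-time estimator* is a randomized algorithm that reads binary digits of the data and halts within $n^{O(1)}$ steps. It may know $r$, $\varepsilon$, $A$ and the error law. It may output any matrix.

For the cell design we also study a constrained version of the estimator in [3]. It is $\hat q^{\,\mathrm{cvx}}=\hat S+\hat M$, where $(\hat S,\hat M)$ solves the convex program

$$
\min_{S,M}\ \sum_{i,t}\rho_\tau(Y_{it}-S_{it}-M_{it})\quad\text{s.t.}\quad
\|S\|_1\le3r\varepsilon An^2,\ \ \|M\|_*\le rAn,\ \ \|S+M\|_\infty\le A. \tag{2}
$$

### 2.3 Summary of results

The following statements hold for i.i.d. Gaussian or Student errors.

- Exhaustive search has $\mathcal R_\infty\le C(\varepsilon+r/n)\log n$. For the cell design, (2) has $\mathcal R_\infty\le Cr(\varepsilon+n^{-1/2})$, however large $\theta$ and $\Pi$ are (Theorem 4.1).
- For the cell design, suppose that continuous learning with errors is exponentially hard. Then every polynomial-time estimator has $\mathcal R_\infty\ge R_1-\delta$ at $r=n^\alpha$ and $\varepsilon=n^{-c}$, for some $c>0$. A second assumption gives a similar result for Student errors (Theorem 4.2).
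- Under the first assumption and Gaussian errors, the corresponding bound is $\mathcal R_2\ge A^2/(1+A^2)-\delta$. It holds for all product designs when $r=n^\alpha$, and for some orthogonal design when $r=1$ (Theorem 4.4).

## 3. The Reduction

We turn an estimator into a test between a *planted* and a *null* law for a pair $(x,Z)$. There are two constructions.

*Continuous construction.* Independently draw $x_1,\dots,x_n\sim N(0,I_d)$, vectors $w_1,\dots,w_n$ uniform on the unit sphere, and $\xi_{it}\sim N(0,1)$. Under the planted law,

$$
u_{it}=\sqrt d\,\langle x_i,w_t\rangle,\qquad Z_{it}=u_{it}+d^{-3}\xi_{it}\pmod 1. \tag{3}
$$

*Parity construction.* Fix $m\ge1$ and $\eta\in(0,1/2)$. Draw $x_i$ and $w_{t,1},\dots,w_{t,m}$ independently and uniformly from $\mathbb F_2^d$. Under the planted law,

$$
u_{it}=(\langle x_i,w_{t,l}\rangle)_{l\le m}\in\mathbb F_2^m, \tag{4}
$$

and $Z_{it}$ is obtained by flipping each bit of $u_{it}$ independently with probability $\eta$.

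In both cases, the null law makes the $Z_{it}$ i.i.d. uniform and independent of $x$. Given a function $\varphi$ and a Markov kernel $\mathsf k$, the reduction has three steps.

1. Draw $Y_{it}\sim\mathsf k(\cdot\mid Z_{it})$ independently.
2. Run the estimator on $Y$ and clip its entries to $[-A,A]$.
3. Return $W=n^{-2}\sum_{i,t}\ell(\hat q_{it}-\varphi(Z_{it}))$.

We choose $\varphi$ so that, for uniform $Z$, the law of $\varphi(Z)$ is nearly least favorable for one observation. We choose $\mathsf k$ so that, under the planted law, $Y_{it}$ behaves like $\varphi(u_{it})+e_{it}$. Simply adding an error to $\varphi(Z_{it})$ would not achieve this, because the noise in $Z$ accumulates in total variation over $n^2$ cells.

**Remark 1.** We describe the reduction in real arithmetic. It is implemented with a polynomial number of bits, sufficiently many more than the estimator reads. The continuous random numbers handed to the estimator have polynomially bounded densities. Rounding therefore changes the law of the digits it reads by $o(1)$ in total variation.

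## 4. Theory

### 4.1 Estimating the quantiles

Since our main results are lower bounds, we use a favorable error model.

**Assumption 1.** The errors are i.i.d. with a known density $g$. It is standard normal, or Student with a fixed integer number of degrees of freedom (Cauchy included), translated to have $\tau$-quantile zero.

We first record what can be achieved.

**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) For every design with $p=n^2$, some estimator has $\mathcal R_\infty\le C(\varepsilon+r/n)\log n$. For Gaussian errors, some estimator satisfies the same bound for $\mathcal R_2$.*

*(ii) For the cell design, $\mathcal R_\infty(\hat q^{\,\mathrm{cvx}})\le Cr(\varepsilon+n^{-1/2})$.*

In (i) the costs of the two parts add. In (ii) the sparsity is multiplied by the number of factors. We show that a polynomial interaction of this kind is unavoidable, using two unrelated assumptions. In both, the circuit may read as many samples and digits as its size allows. Its *advantage* is the absolute difference between its two acceptance probabilities.

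**Assumption 2** (continuous learning with errors). There is a $\kappa>0$ such that, for all large $d$, no randomized circuit of size $e^{\kappa d}$ has advantage $e^{-\kappa d}$ in the following problem. Distinguish samples $(x,\sqrt d\langle x,w\rangle+d^{-3}\xi \bmod 1)$, which share one uniform unit vector $w$, from samples whose last coordinate is independent and uniform. Here $x\sim N(0,I_d)$ and $\xi\sim N(0,1)$.

**Assumption 3** (learning parity with noise). There is an $a\in(1/2,1)$ such that, for each fixed $\eta\in(0,1/2)$ and all large $d$, no randomized circuit of size $\exp(d^a)$ has advantage $\exp(-d^a)$ in the following problem. Distinguish samples $(x,\langle x,w\rangle+\mathrm{Bernoulli}(\eta))$ over $\mathbb F_2$, with uniform $x$ and one uniform $w\in\mathbb F_2^d$, from uniform samples.

Bruna, Regev, Song and Tang [6] give a polynomial-time quantum reduction to the first problem from approximating worst-case lattice problems in dimension $d$ within polynomial factors. The best known algorithms take exponential time, and Assumption 2 asserts that this is necessary. For the second problem, the best known running time is $\exp(O(d/\log d))$ [4].

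Our main result follows.

**Theorem 4.2.** *Let Assumption 1 hold, take the cell design, and let $\hat q$ be a polynomial-time estimator.*

*(i) Under Assumption 2, for all $\alpha,\delta>0$ there is a $c>0$ such that, with $r=n^\alpha$ and $\varepsilon=n^{-c}$,*

$$\mathcal R_\infty(\hat q)\ge R_1-\delta\qquad\text{for all large }n.$$

*The constant $c$ depends on $\hat q$ only through the exponent of its running time. The bound holds even if the class is restricted to $\|\Pi\|_\infty\le n^\alpha$.*

*(ii) Let Assumption 3 hold and let the errors be Student. Fix $b>0$ and $b'$ with $(b+1/a)/2<b'<1$, and set*

$$\varepsilon=\exp\{-(\log n)^b\},\qquad r=\exp\{(\log n)^{b'}\}. \tag{5}$$

*Then $\liminf_n\mathcal R_\infty(\hat q)\ge R_1$.*

*Conversely, for every $\delta>0$, a polynomial-time rule applied to each cell separately has $\mathcal R_\infty\le R_1+\delta$.*

The constant $R_1$ is therefore exact. Part (i) also yields classes that do not depend on the estimator. For example, take $r=n^{0.01}$ and $\varepsilon=\exp\{-(\log n)^{0.99}\}$. The minimax risk tends to zero, while the infimum of the asymptotic risks of polynomial-time estimators equals $R_1$.

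Under Assumption 2, no polynomial-time estimator can improve the factor $r$ in Theorem 4.1(ii) to $r^{o(1)}$. Nor can it attain the rate in Theorem 4.1(i) up to a power of $\log(n+\|\Pi\|_\infty)$. We do not determine the best power of $r$.

The structure cannot even be detected.

**Corollary 4.3.** *Let Assumptions 1–2 hold and take the cell design. For every polynomial-time test and every $\alpha>0$, there are a $c>0$ and matrices $q\in\mathcal Q_\infty$, with $r=n^\alpha$ and $\varepsilon=n^{-c}$, that have the following properties for large $n$. The entries of $q$ have empirical variance at least $A^2/3$. The rejection probability under $q+e$ exceeds by at most $o(1)$ that under a panel of i.i.d. entries from a fixed law.*

In the second panel all conditional quantiles are equal. Thus an efficient test can miss a sparse plus dense signal that is much larger than the noise.

### 4.2 Orthogonal designs and a single factor

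With Gaussian errors and an orthogonal design, each part alone is easy. If $\Pi=0$, soft thresholding has risk $O((\varepsilon+n^{-2})\log n)$. If $\theta=0$, principal components have risk $O(r/n)$. Linear shrinkage, $A^2(1+A^2)^{-1}(Y-\mathbb Ee)$, uses neither structure and has $\mathcal R_2\le A^2/(1+A^2)$.

**Theorem 4.4.** *Let Assumptions 1–2 hold with Gaussian errors. Let $\hat q$ be a polynomial-time estimator and let $\alpha,\delta>0$. There is a $c>0$ such that, with $\varepsilon=n^{-c}$ and for all large $n$,*

$$\mathcal R_2(\hat q)\ge\frac{A^2}{1+A^2}-\delta$$

*in each of the following settings:*

*(i) any given sequence of product designs, with $r=n^\alpha$;*

*(ii) some orthogonal design with entries bounded by $C\sqrt{\log n}$, with $r=1$. This holds even if $\Pi$ is known to be a time effect, $\Pi_{it}=\pi_t$.*

In (ii) the minimax risk is $O((n^{-c}+n^{-1})\log n)$. Adding time effects can therefore turn a problem solved by thresholding into an intractable one.

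### 4.3 Nearly low rank matrices

We finish with robust principal component analysis. Convex programming corrects a constant fraction of randomly placed errors in an incoherent low-rank matrix [8]. The next result concerns general low-rank matrices when a vanishing fraction of further cells is arbitrary.

**Theorem 4.5.** *Let Assumption 3 hold, let $r$ and $\varepsilon$ be as in (5), and fix $\nu\in(0,1/2)$. Suppose that $q\in\{\pm1\}^{n\times n}$ agrees with a matrix $\Pi$ of rank at most $r$ outside at most $\varepsilon n$ cells in each row and column. We observe $q$ with each sign flipped independently with probability $\nu$.*

*For every polynomial-time estimator, the worst-case expected fraction of cells with $|\hat\Pi_{it}-\Pi_{it}|\ge1$ is at least $\nu-o(1)$. Exhaustive search makes this fraction $O((\varepsilon+r/n)\log n)=o(1)$.*

Returning the data unchanged already attains $\nu+o(1)$.

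## References

[1] Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40.

[2] Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. *STOC*.

[3] Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. *Ann. Statist.* 51.

[4] Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.

[5] Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

[6] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

[7] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

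[8] Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

[9] Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61.

[10] Cohen-Addad, V., Fan, C., Ghoshal, S., Lee, E., de Mesmay, A., Newman, A. and Wang, T. C. (2024). A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. *SODA*.

[11] Diakonikolas, I., Kane, D., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

[12] d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*.

[13] Feng, J. (2019). Regularized quantile regression with interactive fixed effects. arXiv:1911.00166.

[14] Gillis, N. and Vavasis, S. A. (2018). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43.

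[15] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *TCC*.

[16] Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. *FOCS*.

[17] Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

[18] Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

[19] Tanner, J., Thompson, A. and Vary, S. (2018). Matrix rigidity and the ill-posedness of robust PCA and matrix completion. arXiv:1811.05919.

[20] Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.

[21] Wald, A. (1950). *Statistical Decision Functions*. Wiley.

[22] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

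[23] Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

[24] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

---

# Supplementary Material

## S1. Proof of Theorem 4.1

*Part (i).* We use Warren's bound [22, 23]: $M$ polynomials of degree at most two in $v$ real variables realize at most $(CM)^v$ sign vectors in $\{-,0,+\}^M$.

Let $s=\lfloor\varepsilon n^2\rfloor$. Fix a set of $s$ covariates containing the support of $\theta$, and write $\Pi$ in factored form. Each $q_{it}$ is then a polynomial of degree at most two in at most $s+2nr$ variables.

Apply the bound to $q_{it}-k/n$ for integers $|k|\le An^2+1$, and sum over the at most $n^{2s}$ sets of covariates. Choosing one member of the class for each sign vector gives a $1/n$-net $\mathcal N$ in $\|\cdot\|_\infty$, for either class, with

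$$\log|\mathcal N|\le C(\varepsilon n^2+nr)\log n. \tag{S1}$$

For $\mathcal Q_\infty$, minimize the total check loss over $\mathcal N$. The density $g$ is bounded above, and is bounded away from zero on $[-2A,2A]$. The excess loss of $q'$ relative to $q$ therefore has mean between two constant multiples of $\|q'-q\|_F^2$. It has variance at most $\|q'-q\|_F^2$ and summands bounded by $2A$. Bernstein's inequality and a union bound give

$$\mathbb E\|\hat q-q\|_F^2\le C(1+\log|\mathcal N|).$$

Since $\ell(x)\le x^2$, the first claim follows. For Gaussian errors and $\mathcal Q_2$, least squares applied to $Y-\mathbb Ee$ over $\mathcal N$ satisfies the same inequality, by the Gaussian tail bound.

*Part (ii).* We first show that $q$ has a decomposition that is feasible in (2). Choose rows of $\Pi$ that form a basis of its row space of maximal volume. By Cramer's rule, $\Pi=GB$, where $B$ consists of these rows and $\|G\|_\infty\le1$.

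The chosen rows differ from the corresponding rows of $q$ in at most $r\varepsilon n$ columns. Set those columns of $B$ to zero, call the result $B_0$, and let $M=GB_0$. Then $\|B_0\|_\infty\le A$, so

$$\|M\|_\infty\le rA,\qquad \|M\|_*\le\|G\|_F\|B_0\|_F\le rAn.$$

On the zeroed columns, $|q-M|\le A$. Elsewhere $q-M$ is nonzero in at most $\varepsilon n^2$ cells. Hence

$$\|q-M\|_1\le r\varepsilon An^2+(r+1)\varepsilon An^2\le3r\varepsilon An^2.$$

Let $E$ be a matrix of independent random signs. Its expected spectral norm is at most $C\sqrt n$. The lower bound on the mean excess loss, followed by symmetrization and contraction, gives

$$
\mathbb E\|\hat q^{\,\mathrm{cvx}}-q\|_F^2\le C\,\mathbb E\sup_{(S,M)\text{ feasible}}|\langle E,S+M\rangle|\le C(r\varepsilon n^2+rn^{3/2}).\qquad\square
$$

## S2. Proof of Theorem 4.2

### S2.1 Auxiliary lemmas for the proof of Theorem 4.2

We begin with the choice of $\varphi$. Let $Z$ be uniform on the domain of $\varphi$, and let $B(\varphi)$ be the Bayes risk for estimating $\varphi(Z)$ from $\varphi(Z)+e_{11}$. All trigonometric polynomials below are real and have period one.

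**Lemma S1.** *Let $\delta>0$.*

*(a) For the loss $\ell$, there is a trigonometric polynomial with $\sup|\varphi|<A$ and $B(\varphi)\ge R_1-\delta$. For some $m$, there is also a function $\varphi:\mathbb F_2^m\to[-A,A]$ with $B(\varphi)\ge R_1-\delta$.*

*(b) For Gaussian errors and squared loss, there is a trigonometric polynomial with $\int_0^1\varphi^2<A^2$ and $B(\varphi)\ge A^2/(1+A^2)-\delta$.*

*(c) For the loss $\ell$, some randomized rule described by a finite table has maximum risk at most $R_1+\delta$ over $[-A,A]$.*

*Proof.* Restrict parameters and actions to a bounded interval. The risk of a rule is then Lipschitz in the parameter, uniformly over rules. This is because the loss is bounded and Lipschitz there, and

$$\|g(\cdot-\mu)-g(\cdot-\mu')\|_1\le\|g'\|_1|\mu-\mu'|. \tag{S2}$$

Thus $|B(\varphi)-B(\tilde\varphi)|\le C\|\varphi-\tilde\varphi\|_1$ for functions with values in that interval.

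(a) The parameter and action sets are compact, the loss is continuous, and the densities are $L^1$-continuous in the parameter. By the minimax theorem [21], $R_1$ is the supremum of the Bayes risks over priors on $[-A,A]$.

Take the quantile function of a nearly maximizing prior. Its Fejér means and its averages over $2^m$ dyadic intervals converge to it in $L^1$ and stay in $[-A,A]$. Multiplying a Fejér mean by a constant slightly below one makes the bound strict.

(b) For $A_0<A$, the prior $N(0,A_0^2)$ has Bayes risk $A_0^2/(1+A_0^2)$. Condition it on $[-A',A']$, which lowers its second moment. As $A'\to\infty$, the prior densities and the posterior means converge pointwise. By Fatou's lemma, the lower limit of the Bayes risks is at least $A_0^2/(1+A_0^2)$. Now take Fejér means as in (a), which do not increase the $L^2$ norm.

(c) Round the actions of a nearly minimax rule to a finite grid. The envelope $\sup_{|\mu|\le A}g(y-\mu)$ is integrable. We can therefore approximate the probability of each action by a rational step function of $y$, with a uniformly small change in risk. $\square$

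Next we show that the planted signal in (3) is low rank plus sparse. We also need a *one-secret version* of (3), in which $u_{it}=\sqrt d\langle x_{it},w\rangle$, with independent $x_{it}\sim N(0,I_d)$ and a single $w$.

**Lemma S2.** *Fix a trigonometric polynomial $\varphi$, $\Lambda\ge10$ and $\alpha>0$, and let $d=\lceil\Lambda\log n\rceil$. There are a $c\in(0,1)$, degrees $D$ with $\binom{d+D}{D}\le n^\alpha$ for large $n$, and polynomials $P$ of degree at most $D$ with the following property. Put $\Pi_{it}=P(u_{it})$. There is a matrix $q$, determined by $u$, such that with probability tending to one:*

*(a) $\|q-\varphi(u)\|_\infty\le n^{-4}$ and $\|\Pi\|_\infty\le n^\alpha$;*

*(b) $q$ and $\Pi$ differ in at most $n^{1-c}$ cells of each row and column.*

*Moreover, $n^{-2}\sum_{i,t}q_{it}^k\to\int_0^1\varphi^k$ in probability for $k=1,2$. These conclusions hold for (3) and for its one-secret version. For (3), also $\operatorname{rank}\Pi\le n^\alpha$.*

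*Proof.* Let $k_0\ge1$ bound the degree of $\varphi$. Then $|\varphi^{(j)}|\le C(2\pi k_0)^j$ for all $j$. Choose $\zeta\in(0,1)$ with

$$\zeta\log(4\pi ek_0\Lambda/\zeta)<\alpha,$$

and set $D=\lceil\zeta\log n\rceil$. For large $n$,

$$\binom{d+D}{D}\le\Big(\frac{2ed}D\Big)^D\le n^\alpha,\qquad C\Big(\frac{4\pi ek_0d}D\Big)^D\le n^\alpha. \tag{S3}$$

Let $P$ be the Taylor polynomial of $\varphi$ at zero of degree $D$. Put $\varepsilon=n^{-c}$ and $h^2=8d\log(4/\varepsilon)$, so that $h\le3\sqrt{\Lambda c}\log n$ for large $n$. Choose $c$ so small that

$$\big(6\pi ek_0\sqrt{\Lambda c}/\zeta\big)^{\zeta}\le e^{-5}.$$

Taylor's theorem then gives, for large $n$,

$$\sup_{|u|\le h}|\varphi(u)-P(u)|\le C\Big(\frac{2\pi ek_0h}{D+1}\Big)^{D+1}\le Cn^{-5}\le n^{-4}.$$

Define $q_{it}=P(u_{it})$ if $|u_{it}|\le h$, and $q_{it}=\varphi(u_{it})$ otherwise. The first part of (a) follows.

Since $\mathbb P(\chi^2_d>4d)\le e^{-0.8d}$, all the Gaussian vectors have squared norm at most $4d$ with probability tending to one. On that event $|u_{it}|\le2d$. The inequality $\sum_{j\le D}y^j/j!\le(ey/D)^D$ for $y\ge D$, together with (S3), gives the second part of (a).

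For (b), consider a column in (3). Given $w_t$, its entries $u_{it}$ are i.i.d. $N(0,d)$, and each exceeds $h$ in absolute value with probability at most $\varepsilon/2$. Now consider a row with $\|x_i\|^2\le4d$. Given $x_i$, its entries are i.i.d., and the spherical cap bound gives

$$\mathbb P(|u_{it}|>h\mid x_i)\le2\exp\{-h^2/(2\|x_i\|^2)\}\le\varepsilon/2.$$

Since $\varepsilon n/\log n\to\infty$, Chernoff's inequality and a union bound prove (b). In the one-secret version all the $u_{it}$ are i.i.d. $N(0,d)$, so the column argument also covers the rows.

For the moments, note that $\mathbb Ee^{2\pi\mathrm iju_{it}}=e^{-2\pi^2j^2d}$. Hence $\mathbb E\varphi(u_{it})^k\to\int\varphi^k$. Each column average has variance $O(1/n)$, which gives convergence in probability.

Finally, in (3) each column of $\Pi$ is a linear combination of the $\binom{d+D}{D}$ monomials in $x_i$ of degree at most $D$. This bounds the rank. $\square$

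The following kernel undoes the noise in (3), by a truncated backward heat flow.

**Lemma S3.** *Fix a trigonometric polynomial $\varphi$, and put $f(y\mid z)=g(y-\varphi(z))$. For large $d$, there are densities $\mathsf k(\cdot\mid z)$, periodic in $z$, that can be sampled in polynomial time and satisfy*

$$
\sup_z\|\mathsf k(\cdot\mid z)-f(\cdot\mid z)\|_1\le C/d,\qquad
\sup_u\|\mathbb E\,\mathsf k(\cdot\mid u+d^{-3}\xi)-f(\cdot\mid u)\|_1\le e^{-d}.
$$

*Proof.* Let $\omega(y)=1$ for Student errors and $\omega(y)=1+|y|$ for Gaussian errors. In both cases $g$ extends holomorphically to a strip. Its explicit form shows that $|g(y+z)|\le Cg(y)$ for complex $|z|\le1/(C\omega(y))$. Also, $\varphi$ is bounded and Lipschitz on a complex strip. Cauchy's estimate therefore gives

$$|\partial_z^jf(y\mid z)|\le j!\,(C\omega(y))^jf(y\mid z),\qquad j\ge1. \tag{S4}$$

For $v\ge0$ define the signed kernel

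$$f_v(y\mid z)=\sum_{j=0}^{d-1}\frac{(-v/2)^j}{j!}\,\partial_z^{2j}f(y\mid z).$$

It integrates to one in $y$. By the heat equation, the following derivative telescopes:

$$
\frac{\partial}{\partial v}\,\mathbb Ef_v(y\mid u+\sqrt v\,\xi)=\frac{(-v/2)^{d-1}}{2(d-1)!}\;\mathbb E\,\partial_z^{2d}f(y\mid u+\sqrt v\,\xi).
$$

We have $\int\omega^{2d}f\,dy\le(Cd)^d$, so (S4) gives $\sup_z\|\partial_z^{2d}f(\cdot\mid z)\|_1\le(Cd^3)^d$. Integrating from $0$ to $v=d^{-6}$ yields

$$\|\mathbb Ef_v(\cdot\mid u+d^{-3}\xi)-f(\cdot\mid u)\|_1\le(Cd^{-3})^d. \tag{S5}$$

Keep $v=d^{-6}$. By (S4), for $j\ge1$ the $j$th term of $f_v$ is at most $(Cj\omega^2v)^jf$ in absolute value. On $G=\{y:\omega(y)\le d^2\}$ this is at most $(C/d)^jf$. Hence

$$|f_v/f-1|\le C/d\quad\text{on }G. \tag{S6}$$

For Student errors $G=\mathbb R$. For Gaussian errors and large $d$,

$$\int_{G^c}(|f_v|+f)\,dy\le2d\int_{G^c}(C\omega^2)^df\,dy\le e^{-d^2}.$$

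Let $\mathsf k$ be $f_v1_G$, normalized to have mass one. It is nonnegative by (S6), and it is within $Ce^{-d^2}$ of $f_v$ in $L^1$. Both bounds now follow from (S5) and (S6).

By (S6), rejection sampling from $f$ has acceptance probability bounded away from zero. The required derivatives are computed from power series truncated at order $2d$. $\square$

For the parity construction, both steps are exact.

**Lemma S4.** *Fix $\varphi:\mathbb F_2^m\to[-A,A]$, and let $r$ and $\varepsilon$ be as in (5). Choose $a'\in(1/2,a)$ with $(b+1/a')/2<b'$, and put $d=\lceil(\log n)^{1/a'}\rceil$.*

*(a) With probability tending to one, the matrix $q=\varphi(u)$ from (4) agrees with a matrix of rank at most $r$ outside at most $\varepsilon n$ cells in each row and column.*

*(b) For Student errors and small $\eta$, there is a kernel $\mathsf k$ that can be sampled in polynomial time and satisfies $\|\mathsf k(\cdot\mid z)-g(\cdot-\varphi(z))\|_1\le C\eta$. Under the planted law, the resulting $Y_{it}$ are conditionally independent given $u$, with densities $g(\cdot-q_{it})$.*

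*Proof.* (a) For $x,y\in\{0,1\}^d$, write $|x|$ for the Hamming weight and put $\sigma(x,y)=\sum_j(2x_j-1)(2y_j-1)$. With $\gamma=e^{\mathrm i\pi/4}$,

$$(-1)^{\langle x,y\rangle}=\gamma^{2|x|}\gamma^{2|y|}\gamma^{\sigma(x,y)-d}.$$

Let $h=\lceil\{2d\log(2^{m+2}/\varepsilon)\}^{1/2}\rceil$. Interpolate $\gamma^{\sigma-d}$ at the integers $|\sigma|\le h$ by a polynomial $P$ of degree at most $2h$. The matrix

$$\operatorname{Re}\big\{\gamma^{2|x|}\gamma^{2|y|}P(\sigma(x,y))\big\}$$

has rank at most $2(d+1)^{2h}$. It equals $(-1)^{\langle x,y\rangle}$ whenever $|\sigma(x,y)|\le h$.

Expand $\varphi$ in the characters of $\mathbb F_2^m$. For nonempty $J\subset[m]$, the corresponding character of $u_{it}$ is $(-1)^{\langle x_i,w_{t,J}\rangle}$, where $w_{t,J}=\sum_{l\in J}w_{t,l}$ is uniform. Replacing each such character by the matrix above gives total rank at most

$$2^{m+1}(d+1)^{2h}=\exp\big\{O\big((\log n)^{(b+1/a')/2}\log\log n\big)\big\}\le r.$$

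By Hoeffding's inequality, a cell has $|\sigma(x_i,w_{t,J})|>h$ for some $J$ with probability at most $\varepsilon/2$. This holds conditionally on $x_i$, and also conditionally on $(w_{t,l})_{l\le m}$. These events are conditionally independent along a row, and along a column, respectively. Since $b<1$, we have $\varepsilon n/\log n\to\infty$, and Chernoff's inequality applies.

(b) Let $\Gamma$ be the transition matrix from $u$ to $Z$. The rows of $\Gamma^{-1}$ sum to one, and $\Gamma^{-1}=I+O(\eta)$. Define

$$\mathsf k(y\mid z)=\sum_{u'}(\Gamma^{-1})_{zu'}\,g(y-\varphi(u')).$$

Ratios of Student densities with shifts in $[-A,A]$ are bounded. Thus $\mathsf k(y\mid z)/g(y-\varphi(z))=1+O(\eta)$ uniformly in $y$. For small $\eta$, it follows that $\mathsf k$ is a density and can be sampled by rejection. Finally, $\sum_z\Gamma_{uz}\mathsf k(y\mid z)=g(y-\varphi(u))$. $\square$

The last lemma is the only place where the hardness assumptions enter. Write $\mathbb E_1$ and $\mathbb E_0$ for expectation under the planted and null laws.

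**Lemma S5.** *Let $W(x,Z)$ be bounded by a constant and computed by randomized circuits of size $n^k$. Then $\mathbb E_1W-\mathbb E_0W\to0$ in each of the following cases:*

*(a) under Assumption 2, for (3) or its one-secret version, with $d=\lceil\Lambda\log n\rceil$ and $\Lambda$ large enough in terms of $k$ and $\kappa$;*

*(b) under Assumption 3, for (4), with $d$ as in Lemma S4.*

*Proof.* Rescale $W$ to $[0,1]$ and accept with probability $W$. Suppose that the advantage is at least some $\delta>0$ for infinitely many $n$.

For (3), replace the columns of $Z$ by uniform columns one at a time. Two consecutive laws in this sequence are distinguished with advantage at least $\delta/n$. Given $n$ samples from the problem in Assumption 2, use their Gaussian vectors as the $x_i$, and place their last coordinates in the column at which these two laws differ. The other columns can be simulated, either as uniform columns or with fresh secrets.

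The resulting circuit has size $n^{k'}$, where $k'\ge2$ depends only on $k$, and advantage at least $\delta/n$. This contradicts Assumption 2 once $\kappa\Lambda>k'$. The one-secret version is directly an instance of that problem, with $n^2$ samples.

For (4), the same argument runs over the $mn$ secrets. It contradicts Assumption 3 because $a'<a$, so $\exp(d^a)$ exceeds every power of $n$. $\square$

### S2.2 Proof of Theorem 4.2

*Part (i).* We fix the constants in the following order.

1. Take $\varphi$ from Lemma S1(a), with $B(\varphi)\ge R_1-\delta/2$.
2. Form the statistic $W$ of Section 3 with the kernel of Lemma S3. For $d=O(\log n)$, it has circuits of size $n^k$, where $k$ depends only on the running-time exponent of $\hat q$.
3. Take $\Lambda\ge10$ as in Lemma S5(a).
4. Take $c$ as in Lemma S2.

Under the null law, the pairs $(Z_{it},Y_{it})$ are i.i.d. and independent of $x$. Thus $\hat q_{it}$ depends on $Y_{it}$ and on variables independent of $(Z_{it},Y_{it})$. It is a randomized rule for one observation. By Lemma S3, the law of $(Z_{it},Y_{it})$ is within $C/d$ in total variation of that of $(Z,\varphi(Z)+e_{11})$. The loss is bounded after clipping, so

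$$\mathbb E_0W\ge B(\varphi)-C/d. \tag{S7}$$

Under the planted law, let $q$ be as in Lemma S2. Since $\sup|\varphi|<A$, with probability tending to one we have $q\in\mathcal Q_\infty$ and $\|\Pi\|_\infty\le n^\alpha$, with $\theta=(q-\Pi)/n$.

Condition on $(x,w)$ in this event. The $Y_{it}$ are then independent. By Lemma S3, Lemma S2(a) and (S2), the total variation distance between the law of $Y$ and that of $q+e$ is at most

$$n^2(e^{-d}+Cn^{-4})=o(1).$$

Also, $\mathbb E|\varphi(Z_{it})-q_{it}|\le Cd^{-3}+n^{-4}$. The loss is Lipschitz, and clipping does not increase it. Therefore

$$\mathbb E_1W\le\mathcal R_\infty(\hat q)+o(1), \tag{S8}$$

and this remains true with the supremum restricted to $\|\Pi\|_\infty\le n^\alpha$. Lemma S5(a), (S7) and (S8) give $\mathcal R_\infty(\hat q)\ge R_1-\delta/2-o(1)$.

*Part (ii).* Take $\varphi$ on $\mathbb F_2^m$ from Lemma S1(a), and use Lemma S4 with a small fixed $\eta$. The argument for (S7) gives $\mathbb E_0W\ge R_1-\delta-C\eta$.

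Under the planted law, $q=\varphi(u)$ lies in $\mathcal Q_\infty$ with probability tending to one. Given $u$, the matrix $Y$ has exactly the law of $q+e$, and $\mathbb E|\varphi(Z_{it})-q_{it}|\le2Am\eta$. Hence $\mathbb E_1W\le\mathcal R_\infty(\hat q)+C\eta+o(1)$.

Lemma S5(b) now gives $\liminf_n\mathcal R_\infty(\hat q)\ge R_1-\delta-C\eta$, where $C$ does not depend on $\eta$. The class depends on neither $\eta$ nor $\delta$. Let $\eta\to0$, and then $\delta\to0$.

The converse is Lemma S1(c). $\square$

### S2.3 Proof of Corollary 4.3

Use $\varphi(z)=0.9A\cos(2\pi z)$, and let $W$ be the output of the test on $Y$.

Under the null law, each $Y_{it}$ has density $\int_0^1\mathsf k(\cdot\mid z)\,dz$. Average the second bound of Lemma S3 over uniform $u$. It shows that this density is within $e^{-d}$ in $L^1$ of that of $\varphi(Z)+e_{11}$. Thus $Y$ is within $o(1)$ in total variation of an i.i.d. panel with that fixed law.

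Under the planted law, $Y$ is within $o(1)$ of a mixture of the laws of $q+e$. By Lemma S2, with probability tending to one $q$ lies in $\mathcal Q_\infty$, and its empirical variance tends to $0.405A^2>A^2/3$.

By Lemma S5(a), the two rejection probabilities differ by $o(1)$. Some such $q$ has rejection probability no larger than their average. $\square$

## S3. Proof of Theorem 4.4

Subtracting the known mean of the errors, we may take them to be standard normal. The mean is added back before the estimator is called.

Take $\varphi$ from Lemma S1(b), with $\delta/2$ in place of $\delta$, and generate $Y$ by Lemma S3. By Lemma S2, the matrix $q$ satisfies $\|q\|_F\le An$ with probability tending to one.

In each setting we construct an orthogonal map $O$ of $\mathbb R^{n\times n}$ without using $Z$. The design is $X_{(j,k)}=nO(E_{jk})$, where $E_{jk}$ are the matrix units. It is orthogonal, and

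$$O(q)=X\theta+O(\Pi),\qquad\theta=(q-\Pi)/n.$$

Run the estimator on $(X,O(Y))$ and apply $O^{-1}$ to its output. Clip the entries at $\pm(\sup|\varphi|+1)$, and call the result $\tilde q$. Let $W=n^{-2}\|\tilde q-\varphi(Z)\|_F^2$.

Under the null law, $(x,O)$ is independent of $(Z,Y)$, so (S7) holds for squared loss. Under the planted law, $O$ preserves both the Gaussian error law and the Frobenius norm. So (S8) holds with $\mathcal R_2$, provided that $O(q)$ is in the required class with probability tending to one. Lemma S5(a) then gives the lower bound. It remains to choose $O$.

*Setting (i).* Use (3) and $O(M)=UMV'$. This gives the prescribed product design and preserves rank.

*Setting (ii).* Use the one-secret version, with $\alpha=1$ in Lemma S2. For each monomial of degree at most $D$, form the matrix of its values at the $x_{it}$. Let $\mathcal P$ be the span of these matrices. It contains $\Pi$, has dimension at most $n$, and is determined by $x$. (In finite precision, $\mathcal P$ and $\Pi$ are formed from the rounded $x_{it}$, which changes the bounds of Lemma S2 negligibly.)

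Let $\mathcal T$ be the $n$-dimensional space of time effects. Gram–Schmidt gives, in polynomial time, an orthogonal map $O_0$ with $O_0\mathcal P\subset\mathcal T$. Compose it with independent Haar rotations of $\mathcal T$ and $\mathcal T^\perp$ to obtain $O$. Then $O(\Pi)$ is a time effect.

To bound the design, decompose $\langle O(E_{jk}),E_{it}\rangle$ along $\mathcal T$ and $\mathcal T^\perp$. The projection of $E_{it}$ on $\mathcal T$ has norm $n^{-1/2}$, and $\mathcal T$ has dimension $n$. Its projection on $\mathcal T^\perp$ has norm at most one, and $\mathcal T^\perp$ has dimension $n^2-n$. By the spherical cap bound, each of the two terms is at most $C\sqrt{\log n}/n$ in absolute value with probability at least $1-n^{-5}$. A union bound over the $n^4$ entries gives $|X_{it,(j,k)}|\le C\sqrt{\log n}$ throughout, with probability tending to one.

The lower bound holds on average over these designs, and hence for at least one of them. $\square$

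## S4. Proof of Theorem 4.5

Use (4) with $m=1$, $\varphi(z)=(-1)^z$ and a fixed $\eta<\nu$. Obtain $Y$ by flipping each sign of $\varphi(Z)$ independently with probability

$$\nu_1=\frac{\nu-\eta}{1-2\eta}.$$

Let $W$ be the fraction of cells at which the sign of $\hat\Pi_{it}$ differs from $\varphi(Z_{it})$.

Under the null law, $\varphi(Z_{it})$ is a fair sign observed once, through a channel with error probability $\nu_1<1/2$. Hence $\mathbb E_0W\ge\nu_1$.

Under the planted law, $Y$ is $q=\varphi(u)$ with independent flips of probability $\nu$. By Lemma S4(a), $q$ satisfies the hypothesis of the theorem with probability tending to one. A cell counted by $W$ must have $|\hat\Pi_{it}-\Pi_{it}|\ge1$, or $\Pi_{it}\ne q_{it}$, or $Z_{it}\ne u_{it}$. So $\mathbb E_1W$ is at most the worst-case error fraction plus $\varepsilon+\eta+o(1)$.

By Lemma S5(b), the lower limit of the worst-case error fraction is at least $\nu_1-\eta$. Letting $\eta\to0$ gives $\nu$.

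For the upper bound, the logarithm of the number of admissible sign matrices obeys (S1). Choose one that is closest to $Y$ in Hamming distance. By Hoeffding's inequality, a matrix at distance $k$ from $q$ is at least as close to $Y$ as $q$ with probability at most $\exp\{-k(1-2\nu)^2/2\}$. A union bound shows that the expected distance from $q$ is $O((\varepsilon n^2+nr)\log n)$. Finally, $q$ and $\Pi$ differ in at most $\varepsilon n^2$ cells. $\square$
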